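# Counting Kinks in a Growth Model with Indivisible Labor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the smooth branches and the kinks of the value function in a deterministic one-sector growth model where a binary labor choice enters utility and output additively. With $N$ periods there are $2^N$ work schedules. With a linear technology, each of them can be optimal somewhere in a fixed compact interval of initial stocks.

We assume diminishing returns, together with either a curvature condition or a sufficiently small wage. We first show that only $O(N)$ schedules are then optimal on the interval. Under the curvature condition the value function has $O(N)$ kinks there, and this order is attained.

We then study the infinite horizon under the same hypotheses. Every optimal schedule is eventually a mechanical word (periodic or Sturmian), and the long-run employment rate is a devil's staircase in the disutility of work. The number of optimal schedules stays bounded as the horizon grows exactly when the disutility lies outside a Cantor set of dimension zero. Under the curvature condition, the infinite horizon value function has infinitely many kinks exactly when the disutility lies in that set.

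## 1 Introduction

When a dynamic program combines a continuous choice with a discrete one, its value function is typically an upper envelope of smooth branches, one for each sequence of discrete decisions. Kinks appear where the highest branches cross. The labor-leisure problem with binary labor is a basic example. Morand, Reffett and Tarafdar ([15], Section 4.2) show that its finite horizon value functions are locally Lipschitz and bound their Dini derivatives. Clausen and Strub [5] show that optimal savings choices avoid the kinks. These results are local, and we ask a global question: how many kinks are there?

Each step of backward induction can reproduce the existing kinks once for each labor choice. This accumulation is a known obstacle to computation (see Iskhakov, Jørgensen, Rust and Schjerning [8], and Liu and Iskhakov [12], who prove finiteness for a class of piecewise affine models). An irreversible decision such as retirement leaves only $N+1$ schedules in $N$ periods, but a repeated decision leaves $2^N$, and existing theory points toward complexity. Kamihigashi [9] shows that indivisible labor generates chaos when the interest rate is constant and equal to the rate of time preference. In [10] he obtains almost sure aperiodicity in models whose objective depends only on the discrete choices.

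We show that diminishing returns to capital can reverse this picture. We work with the one-good, additively separable case of the problem in [15], under either of two hypotheses stated in Section 2. The first is a curvature condition on an invariant interval of stocks, and it allows large indivisibilities. The second allows any smooth neoclassical utility and technology and any discount factor, but requires a small wage.

Section 3 contains the main tool. Once savings are optimized out, lifetime utility is strictly supermodular in *cumulative* labor. Under the second hypothesis a bounded number of initial and final dates must be excepted.

Section 4 draws the consequences. Under either hypothesis, the number of branches needed on the interval is $O(N)$, and it is bounded unless the disutility of work lies in a Cantor set $E$ of box dimension zero. In the infinite horizon, working dates are eventually spread as evenly as possible, and their frequency locks at every rational value. Under the first hypothesis the same counts hold for kinks, the linear order is attained, and the infinite horizon value function has infinitely many kinks precisely for disutilities in $E$.

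Several ideas are borrowed. Supermodularity in cumulative variables is the multimodularity of Hajek [7], who used it to prove that evenly spread sequences minimize average costs in queues (see also Altman, Gaujal and Hordijk [1]). Our exchange argument is that of Topkis [17] and of Aubry and Le Daeron [2]. Devil's staircases are known for lattice gases (Bak and Bruinsma [3]) and, with an exceptional set of dimension zero, for contracted rotations (Laurent and Nogueira [11]). The closest discounted result is due to Dance and Silander [6]. They prove optimality of threshold policies, which generate mechanical words, when a binary action selects one of two given Möbius maps.

In our problem neither the law of motion nor the interaction between dates is given. Both result from a nonlinear savings decision that depends on the entire future schedule. To our knowledge, neither the counts nor the long-run structure were known for a growth model with such a decision.

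## 2 The labor-leisure program

For $1\le N\le\infty$ we consider the program:

$$V_N(k)=\max\sum_{0\le t<N}\beta^t\,[u(c_t)-\chi l_t] \tag{1}$$

subject to $k_0=k>0$, $c_t\ge0$, $k_{t+1}\ge 0$, $l_t\in\{0,1\}$ and:

$$c_t+k_{t+1}=f(k_t)+wl_t. \tag{2}$$

Here $0<\beta<1$, the wage is $w>0$, and the disutility of work is $\chi>0$. Except in Proposition 14, we maintain the following.

**Assumption.** *The functions $u$ and $f$ are $C^2$ on $(0,\infty)$, with $u'>0>u''$, $f'>0>f''$, $u'(0+)=f'(0+)=\infty$ and $f'(\infty)<1$. Also $f(0)=f(0+)=0$ and $u(0)=u(0+)\ge-\infty$.*

Define $k^*$ by $\beta f'(k^*)=1$, and let $c^*=f(k^*)-k^*>0$.

A *schedule* is a sequence $l\in\{0,1\}^N$. Its *tail* at date $t$ is $(l_t,l_{t+1},\dots)$, and its cumulative labor is $L_t=l_0+\dots+l_{t-1}$, with $L_0=0$. Two schedules are *comparable* if $L_t\le L'_t$ for all $t$, or $L_t\ge L'_t$ for all $t$.

We fix a compact interval $K\subset(0,\infty)$, and denote by $S_N(\chi)$ the set of schedules that are optimal at some $k\in K$. A *kink* is a point of $K$ at which $V_N$ is not differentiable. The letter $C$ denotes positive constants that may depend on $u,f,\beta,w,K$, but not on $N$, $\chi$ or the date.

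### 2.1 Conditional programs

For $l\in[0,1]^N$, let $J_N(k,l)$ be the maximum of $\sum\beta^tu(c_t)$ subject to (2). This program is concave, and we call its unique solution the *conditional plan*. For finite $N$ the Inada conditions make the plan interior, except that $k_N=0$. It is characterized by this terminal condition, by (2), and by:

$$u'(c_{t-1})=\beta f'(k_t)u'(c_t),\qquad 0<t<N. \tag{3}$$

Sequences carry the product topology.

**Lemma 1** *(i) The pairs $(k_t,c_t)$, $0\le t<N$, of all conditional plans starting in $K$ lie in one compact subset of $(0,\infty)^2$.*

*(ii) The conditional plan and $J_N$ are continuous in $(k,l)$. For $N=\infty$ the plan is the limit of the plans for the truncations of $l$, and $|J_\infty-J_N|\le C\beta^N$ on $K$.*

*(iii) The right and left derivatives of $V_N$ at $k$ are the maximum and the minimum of $u'(c_0)f'(k)$ over the schedules optimal at $k$.*

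**Proof.** (i). Let $N<\infty$. Upper bounds follow from $f'(\infty)<1$. We claim that $k_t\ge k^*$ implies $c_t\ge c^*$. Otherwise $k_{t+1}>k^*$, so $t+1<N$ and $c_{t+1}<c_t<c^*$ by (3). Repeating this step contradicts $k_N=0$. On the other hand, $k_t<k^*$ and $t>0$ imply $c_t>c_{t-1}$. Hence $c_t\ge\min(c_0,c^*)$.

Suppose that $c_0\to0$ along a sequence of plans. By induction on $t$, (2) and (3) give $N>t$ eventually, $c_t\to0$, and $\liminf k_t\ge f^t(\min K)$, where $f^t$ is the $t$-th iterate. These iterates converge to the positive fixed point of $f$, which exceeds $k^*$. This contradicts the claim. Consumption is therefore bounded away from zero, and then so is capital by (3).

(ii). Any limit point of the truncated plans satisfies (2), (3) and the bounds just obtained. By concavity it is the conditional plan for $N=\infty$, which also completes (i). The same argument gives continuity. Truncating the infinite plan shows that $J_\infty\le J_N+C\beta^N$. For the reverse bound, follow the $N$-period plan, but set aside a small fixed stock at its last date and maintain that stock forever.

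(iii). The function $J_N(\cdot,l)$ is concave, and it is supported from below at $k$ by the smooth function obtained by adjusting $c_0$ alone. As in Benveniste and Scheinkman [4], its derivative is $u'(c_0)f'(k)$. This is continuous in $(k,l)$ and $\{0,1\}^N$ is compact, so Corollary 4 of Milgrom and Segal [14] gives the formula. ■

By (ii), $S_\infty$ has compact values and a closed graph. Moreover, as $N\to\infty$, limits of optimal $N$-period schedules are optimal for the infinite horizon at the limiting initial stock.

**Lemma 2** *For each $\delta>0$ there is $w(\delta)>0$, depending only on $u,f,\beta,\delta$, with the following property. For each $K$ there is $\tau'$ such that, for all $w\le w(\delta)$, every conditional plan from $K$ is within $\delta$ of $(k^*,c^*)$ at all dates $\tau'\le t<N-\tau'$.*

**Proof.** Smaller wages are covered by rescaling $l\in[0,1]^N$, so it suffices to treat one small $w$. If no $\tau'$ works, shifting dates and taking limits gives a two-sided solution of (2) and (3). It lies in the compact set of Lemma 1 and is at distance at least $\delta$ from $(k^*,c^*)$ at date $0$.

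The family of all two-sided solutions in that compact set is compact and shift invariant. Take a member that maximizes $c_0$. Since $c_0\ge c_{-1}$ and $c_0\ge c_1$, (3) gives $k_0\le k^*\le k_1$, so $c_0\le c^*+w$. Similarly, a minimizer has $c_0\ge c^*$. Every member thus satisfies $c^*\le c_t\le c^*+w$ at all dates. By (3), its distance from $(k^*,c^*)$ is less than $\delta$ once $w$ is small, independently of $K$. This is a contradiction. ■

### 2.2 Two hypotheses

Along a conditional plan we write:

$$p_t=\beta^tu'(c_t),\qquad R_t=f'(k_t),\qquad T_t=-\frac{u'(c_t)}{u''(c_t)},\qquad \kappa_t=-\frac{f''(k_t)}{f'(k_t)}.$$

**Definition 3** *Hypothesis I (curvature) holds if there is $\varepsilon>0$ such that every finite horizon conditional plan from $K$ satisfies, for $0<t<N$:*

$$k_t\in K\qquad\text{and}\qquad -\kappa_tT_t+\varepsilon\le R_t-1\le\kappa_tT_{t-1}-\varepsilon .$$

*Hypothesis II (small wage) holds if $K\supset K_0=[k^*/2,2k^*]$ and $w\le w_0$.*

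The number $w_0>0$ depends only on $u,f,\beta$. The proof of Lemma 6 produces a threshold $w_1$ that suffices through Theorem 8, and the proof of Lemma 9 lowers it to $w_0$.

Neither hypothesis involves $\chi$. Hypothesis I bounds the net interest rate by the curvature of technology relative to that of utility. In the next example it allows a wage well above the steady state output $f(k^*)<0.58$.

**Proposition 4** *Hypothesis I holds for $u(c)=\log c$, $f(k)=k^{1/3}$, $3/4\le\beta<1$, $0<w\le1$ and $K=[1/125,\,5/8]$.*

**Proof.** Here (3) reads $k_t/c_{t-1}=\beta f(k_t)/(3c_t)$. Backward induction from $k_N=0$ gives $k_{t+1}\le c_t/2$. Hence $c_t\ge\frac23f(k_t)$ and $k_{t+1}\le\frac13(f(k_t)+1)$.

Let $k_{t-1}\in K$ and $t<N$. Since $f(5/8)<7/8$, we have $k_t\le5/8$. If $k_t<1/125$, then $c_{t-1}>24/125$ and $R_t>25/3$. This gives $c_t=\beta R_tc_{t-1}>6/5>f(k_t)+w$, which is infeasible. Thus $k_t\in K$.

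Finally $T_t=c_t$ and $(R_t-1)/\kappa_t=(k_t^{1/3}-3k_t)/2$. The latter is at most $1/9$, while $c_{t-1}\ge2/15$. Also:

$$c_t+\frac{R_t-1}{\kappa_t}\ge\frac{k_t^{1/3}}6\,\bigl(7-9k_t^{2/3}\bigr),$$

and the right side is bounded away from zero on $K$. ■

From now on, except in Proposition 14, one of the two hypotheses is assumed.

## 3 Supermodularity in Cumulative Labor

### 3.1 The Hessian of the conditional value

Let $N<\infty$. The conditional program depends on $(k,l)$ only through the endowments $e_0=f(k)+wl_0$ and $e_t=wl_t$ for $t>0$. We associate with $(k,l)$ the vector:

$$x=(-f(k)/w,\ L_1,\dots,L_N),$$

so that $e_t=w(x_{t+1}-x_t)$ for $0\le t<N$.

Let $\Phi(x)$ be the conditional value at these endowments. Its domain is the set of all $x\in\mathbb R^{N+1}$ whose endowments come from some $(k,l)\in K\times[0,1]^N$. This domain is convex, and adding a constant to all coordinates leaves $\Phi$ unchanged.

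The conditional objective has a negative definite Hessian in $(k_1,\dots,k_{N-1})$. The plan is therefore $C^1$ in $e$, and the value is $C^2$ with gradient $(p_t)$. Let $G_{st}=-\partial p_t/\partial e_s$, a symmetric matrix, and let $H$ be the Hessian of $\Phi$.

Set $\lambda_0=a_0=\nu_N=b_N=0$, and define recursively:

$$a_{t+1}=T_t+\lambda_ta_t,\qquad \lambda_t=\frac{R_t}{1+\kappa_ta_t},\qquad b_t=T_t+\nu_{t+1}b_{t+1},\qquad \nu_t=\frac1{R_t+\kappa_tb_t}, \tag{4}$$

the formulas for $\lambda_t$ and $\nu_t$ applying when $0<t<N$. The next lemma rests on the classical product form of the inverse of a tridiagonal matrix.

**Lemma 5** *For $0\le s<t\le N$:*

$$H_{st}=w^2(1-\lambda_s)(1-\nu_t)\,G_{s,t-1},\qquad G_{s,t-1}=\lambda_{s+1}\cdots\lambda_{t-1}\,G_{t-1,t-1}. \tag{5}$$

*The numbers $a_t,b_t,\lambda_t,\nu_t$ for $0<t<N$, and $\beta^{-t}G_{tt}$ for $0\le t<N$, lie between $1/C$ and $C$.*

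**Proof.** Put $y_t=dk_t$ and $z_t=dp_t/p_t$. Differentiating (2) and (3) with respect to $e$ gives:

$$y_{t+1}=R_ty_t+T_tz_t+de_t,\qquad z_t=z_{t-1}+\kappa_ty_t,\qquad y_0=y_N=0.$$

Forward and backward induction yield, for $0<t<N$:

$$y_t=a_tz_{t-1}\ \text{ and }\ dp_{t-1}=\lambda_t\,dp_t\qquad\text{if }de_r=0\text{ for all }r<t, \tag{6}$$

$$R_ty_t=-b_tz_t\ \text{ and }\ dp_t=\nu_t\,dp_{t-1}\qquad\text{if }de_r=0\text{ for all }r\ge t. \tag{7}$$

Set the entries of $G$ with an index $-1$ or $N$ equal to zero. Then $G_{s-1,t}=\lambda_sG_{st}$ for $s\le t$, and $G_{st}=\nu_tG_{s,t-1}$ for $s<t$. Substituting in:

$$H_{st}=w^2\,(G_{s,t-1}+G_{s-1,t}-G_{s-1,t-1}-G_{st})$$

proves (5).

If only $e_t$ varies, then $R_ty_t=\lambda_ta_tz_t$ and $y_{t+1}=-\nu_{t+1}b_{t+1}z_t$. Hence $G_{tt}=p_t/(\lambda_ta_t+T_t+\nu_{t+1}b_{t+1})$. The bounds follow from Lemma 1(i), since $\lambda_ta_t\le R_t/\kappa_t$ and $\nu_tb_t\le1/\kappa_t$. ■

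The signs in (5) depend only on whether $\lambda_s$ and $\nu_t$ are less than one.

**Lemma 6** *There are an integer $\tau\ge0$, with $\tau=0$ under Hypothesis I, and $\mu,\gamma\in(0,1)$ such that along every finite horizon conditional plan from $K$:*

*(i) $k_t\in K$ and $\lambda_t\le\mu$ for $\tau<t<N-\tau$, and $\nu_t\le\mu$ for $\tau<t\le N$;*

*(ii) $|H_{st}|\le C\beta^t\mu^{t-s}$ for $s<t$;*

*(iii) $H_{st}\ge\gamma^t$ if $s<t$, $\tau<t$, and either $s=0$ or $\tau<s<N-\tau$.*

*Under Hypothesis II, $\tau$ can be chosen independently of $w\le w_1$.*

**Proof.** Parts (ii) and (iii) follow from (i) and Lemma 5, because at most $2\tau$ of the factors $\lambda_r$ exceed $\mu$. Under Hypothesis I, part (i) follows from $a_t\ge T_{t-1}$ and $b_t\ge T_t$.

For Hypothesis II, evaluate the forward recursion (4) at $(k^*,c^*)$:

$$a_0^*=0,\qquad a_{j+1}^*=T^*+\frac{R^*a^*_j}{1+\kappa^*a^*_j}. \tag{8}$$

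This sequence is strictly increasing and bounded. Its limit $a$ satisfies $R^*/(1+\kappa^*a)=1-T^*/a<1$. Choose $n\ge1$ with $R^*/(1+\kappa^*a_n^*)<1$.

The recursion is increasing in $a_t$, so $a_t$ is at least the value obtained by restarting it from $0$ at date $t-n$. By continuity there are $\delta\in(0,k^*/2)$ and $\mu<1$ such that $\lambda_t\le\mu$ whenever the plan is within $\delta$ of $(k^*,c^*)$ at dates $t-n,\dots,t$. We may also assume that $1/f'(k^*+\delta)\le\mu$. Lemma 2, with $w_1=w(\delta)$ and $\tau=\tau'+n$, gives the assertions on $k_t$ and $\lambda_t$.

Since $\nu_t\le1/R_t$, it remains to show that $k_t\le k^*+\delta$ for $\tau<t<N$. Prolong $l$ by $\tau'+1$ dates, and mark the resulting plan with primes. By induction in (2) and (3), the plan with the larger initial consumption has the larger consumption at dates before $N$ and the smaller capital at dates up to $N$. Since $k_N=0<k'_N$, that plan is the original one. Thus $k_t\le k'_t\le k^*+\delta$. ■

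By Lemma 1(ii), infinite horizon plans also satisfy $k_t\in K$ for $t>\tau$. The tail at any date $t>\tau$ of an element of $S_\infty(\chi)$ is therefore in $S_\infty(\chi)$.

### 3.2 A central comparison result

**Theorem 7** *Let $N\le\infty$ and $k,k'\in K$. Let $l$ be optimal at $(k,\chi)$ and $l'$ be optimal at $(k',\chi')$.*

*(i) If $\chi'\ge\chi$, then $L'_t\le L_t+M$ for all $t$, where the integer $M$ depends only on $u,f,\beta,w,K$. Under Hypothesis I one may take $M=1+\lfloor (f(\max K)-f(\min K))/w\rfloor$.*

*(ii) Suppose that $\chi=\chi'$, and that $l$ and $l'$ share their first $\tau$ entries and, if $N<\infty$, their last $\tau$ entries. Then they are comparable, and $L'\le L$ if $k<k'$. If $k=k'$ and $l\ne l'$, their initial consumptions differ. For this part it is enough that each schedule be optimal among those with the same first $\tau$ entries.*

*(iii) Suppose that $N=\infty$, that $l$ and $l'$ agree before a date $n\ge\tau$, and that $l_n=0$ and $l'_n=1$. Then $\chi'-\chi\le C\mu^n$.*

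**Proof.** The case $N\le\tau$ is trivial, so first let $\tau<N<\infty$. For an integer $j\ge0$, put $d_0=0$, $g_0=j+(f(k')-f(k))/w$, and:

$$d_t=(L'_t-L_t-j)^+,\qquad g_t=(L_t+j-L'_t)^+,\qquad t\ge1.$$

The vectors $d$ and $g$ have disjoint supports. Both $L+d=\max(L,L'-j)$ and $L'-d=\min(L',L+j)$ are cumulative labor sequences of schedules.

Since $x'-d+g=x+j$, integration over a parallelogram in the domain of $\Phi$ gives:

$$\Phi(x+d)+\Phi(x'-d)-\Phi(x)-\Phi(x')=\sum_{s\ne t}\bar H_{st}\,g_sd_t,$$

where $\bar H$ is an average of Hessians. Write $\sum\beta^tl_t=\sum_{t\ge1}\omega_tL_t$, where $\omega_t=(1-\beta)\beta^{t-1}$ for $t<N$ and $\omega_N=\beta^{N-1}$. If replacing $L,L'$ by $L+d,L'-d$ raises the sum of the two objectives by at most $\eta$, then:

$$(\chi'-\chi)\sum_t\omega_td_t+\sum_{s\ne t}\bar H_{st}\,g_sd_t\le\eta . \tag{9}$$

For optimal schedules, $\eta=0$.

Call a term of the second sum *terminal* if $s,t\ge N-\tau$. For infinite schedules we apply (9) to their truncations and let $N\to\infty$ with $j$ fixed. Then $\eta=O(\beta^N)$ by Lemma 1, and the terminal terms total $O(N^2\beta^N)$ by Lemma 6(ii). Both vanish in the limit, while the lower bounds of Lemma 6(iii) do not depend on $N$.

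(i). Under Hypothesis I take $j=M$. Then $g_0>0$ and all terms of (9) are nonnegative, so Lemma 6(iii) forces $d=0$.

Under Hypothesis II take $j\ge\tau$, so that $d_s=0$ and $|g_s-j|\le C$ for $0\le s\le\tau$. For $t>\tau$, Lemma 5 gives:

$$\sum_{s\le\tau}H_{st}g_s=w^2(1-\nu_t)\sum_{s\le\tau}(G_{s,t-1}-G_{s-1,t-1})g_s\ge w^2(1-\nu_t)\,G_{\tau,t-1}\,(j-C).$$

Decreasing $\gamma$ if necessary, this is at least $\gamma^t$ for all $j\ge j_0$, where $j_0\ge\tau$ is a constant. The other nonterminal terms of (9) are nonnegative. For infinite schedules, $j=j_0$ therefore gives $d=0$.

For finite $N$, choose $j\in\{j_0,\dots,j_0+\tau+1\}$ that is not a value of $L'-L$ on $[N-\tau,N]$. Since $L'-L$ moves by at most one at each date, $L'-L-j$ has constant sign there. All terminal terms vanish, and again $d=0$. Take $M=j_0+\tau+1$.

(ii). Assume $k\le k'$ and take $j=0$. Then $g_0\ge0$, and $g_s=d_s=0$ for $1\le s\le\tau$. For finite $N$ the terminal terms vanish, because $L'-L$ is constant on $[N-\tau,N]$. By Lemma 6(iii), (9) forces $d=0$ or $g=0$, so the schedules are comparable. If $k<k'$, then $g_0>0$, so $d=0$.

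If $k=k'$ and, say, $L\ge L'$, we use $\partial\Phi/\partial x_0=-wu'(c_0)$ to obtain:

$$w\,[u'(c'_0)-u'(c_0)]\ge\sum_{t>\tau}\gamma^t(L_t-L'_t).$$

The right side is positive when $l\ne l'$.

(iii). Take $j=0$. Then $g_s=d_s=0$ for $1\le s\le n$, and $d_{n+1}=1$. The only nonterminal terms that can be negative have $s=0$. For $t>n$, Lemma 6(ii) gives $|\bar H_{0t}g_0|\le C\mu^n\omega_t$. Hence:

$$(\chi'-\chi-C\mu^n)\sum_t\omega_td_t\le o(1)\qquad\text{as }N\to\infty,$$

and the sum is at least $(1-\beta)\beta^n$. ■

## 4 Applications to Kinks and Optimal Schedules

### 4.1 A linear bound

**Theorem 8** *(i) For all finite $N$ and all $\chi$, $|S_N(\chi)|\le4^\tau(MN+1)$. On $K$, the function $V_N$ is thus the maximum of at most that many concave $C^1$ functions.*

*(ii) Under Hypothesis I, for $N\le\infty$, the kinks are exactly the points of $K$ with more than one optimal schedule. There are at most $|S_N(\chi)|-1$ of them, hence at most $MN$ for finite $N$. Any two points of $K$ with no optimal schedule in common have a kink strictly between them.*

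**Proof.** (i). Classify schedules by their first $\tau$ and last $\tau$ entries. By Theorem 7(ii), the optimal schedules in each class form a chain. The integer $\sum_{t=1}^NL_t$ is strictly monotone along the chain, and it varies by at most $MN$ by Theorem 7(i).

(ii). The description of kinks follows from Lemma 1(iii) and Theorem 7(ii). Assign to each kink the lowest schedule optimal there. Optimal cumulative labor is nonincreasing in $k$, so this assignment is injective, and it misses the top of the chain.

On an open interval without kinks, the optimal schedule is a continuous function of $k$ with values in $\{0,1\}^N$. It is therefore constant, and it remains optimal at both endpoints. ■

In Proposition 4, for instance, $w\ge2/3$ gives $M=1$. The value function then has at most $N$ kinks in $K$, whatever the disutility of work.

### 4.2 Optimal schedules in the long run

Under Hypothesis II, Theorem 7(ii) compares only schedules with a common beginning. We remove this restriction for late tails by replacing their actual histories with a standard one.

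**Lemma 9** *There is $\tau_1>\tau$ such that, for each $\chi$, all tails at dates $t\ge\tau_1$ of elements of $S_\infty(\chi)$ are pairwise comparable.*

**Proof.** Under Hypothesis I this follows from Theorem 7(ii). Under Hypothesis II, let $n\ge1$ be the integer $\tau$ that Lemma 6 provides for $K_0$ and $w\le w_1$. In the notation of (8), choose $\bar a\in(a_n^*,a^*_{n+1})$.

Let $\tilde U_m(h)$ be the maximum of $\sum_{s<n}\beta^{s-n}u(c_s)$ over paths from $k_0=m$ to $k_n=h$ with no work. It is concave in $h$. At $m=h=k^*$ the maximizing path is stationary, and nearby it is $C^1$ in $(m,h)$. There $\tilde U_m'(h)=-u'(c_{n-1})/\beta$. The first identity in (6) uses only the equations of earlier dates, so it gives $(\log|\tilde U_m'|)'=1/a_n$. Hence there is an open interval $B\subset K_0$ containing $k^*$ such that:

$$(\log|\tilde U_m'|)'(h)>1/\bar a\qquad\text{for }m,h\in B.$$

Choose $\delta>0$ with three properties:

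- $[k^*-\delta,k^*+\delta]\subset B$.
- For $(h,c)$ within $\delta$ of $(k^*,c^*)$, some $m\in B$ satisfies $\tilde U'_m(h)=-u'(c)/\beta$. To find $m$, solve (2) and (3) backward for $n$ dates with no work. This operation is continuous and fixes the steady state.
- $a_t>\bar a$ whenever a plan is within $\delta$ of $(k^*,c^*)$ at dates $t-n-1,\dots,t-1$. This follows by restarting the recursion, as in Lemma 6.

None of these choices involves $w$ or $K$. Put $w_0=\min(w_1,w(\delta))$ and $\tau_1=\max(\tau,\tau')+n+1$, with $\tau'$ from Lemma 2.

Now let $l$ be optimal at $k\in K$, and let $v$ be its tail at a date $t\ge\tau_1$. Let $U(h)$ be the maximum of $\sum_{s<t}\beta^{s-t}u(c_s)$ over paths from $k$ to $k_t=h$ with labor $l_0,\dots,l_{t-1}$. For any continuation $v'$, put $W_{v'}(h)=J_\infty(h,v')-\chi\sum\beta^sv'_s$. The concave function $U+W_{v'}$ is maximized at the date $t$ capital $h(v')$ of the corresponding conditional plan. Choose $m\in B$ with $\tilde U_m'(h(v))=U'(h(v))$.

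Fix a schedule $v'$, and let $D$ be the closed interval between $h(v)$ and $h(v')$. By continuity, each point of $D$ equals $h(v'')$ for some convex combination $v''$ of $v$ and $v'$. Lemma 2 therefore gives $D\subset B$ and $(\log|U'|)'=1/a_t<1/\bar a$ on $D$. Both $U'$ and $\tilde U'_m$ are negative, so $(\tilde U_m-U)'(h)$ has the sign of $h(v)-h$ on $D$.

This has two consequences. First, $\tilde U_m-U$ is maximized over $D$ at $h(v)$. Second, at each endpoint of $D$, the derivative of the concave function $\tilde U_m+W_{v'}$ vanishes or points into $D$. Its global maximum is thus attained in $D$. Using the optimality of $l$ in the last step:

$$\max(\tilde U_m+W_{v'})\le\max(U+W_{v'})+(\tilde U_m-U)(h(v))\le(\tilde U_m+W_v)(h(v)).$$

So $n$ idle dates followed by $v$ is optimal at $m\in K_0$ among schedules that begin with $n$ idle dates. Theorem 7(ii), applied on $K_0$, compares any two such tails. ■

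A schedule is *mechanical of slope $\rho$* if $|L_t-L_s-\rho(t-s)|<1$ for all $s,t$. Such schedules are periodic when $\rho$ is rational and are called Sturmian otherwise. The facts (M1)-(M3) used below are collected in the Appendix.

**Theorem 10** *For each $\chi$ there is $\rho(\chi)\in[0,1]$ such that every $l\in S_\infty(\chi)$ satisfies $|L_t-\rho(\chi)t|\le2M$ for all $t$, and has a tail that is mechanical of slope $\rho(\chi)$. Conversely, every mechanical schedule of slope $\rho(\chi)$ belongs to $S_\infty(\chi)$.*

**Proof.** Let $\Sigma$ be the closure of the set of tails in Lemma 9. It is a compact subset of $S_\infty(\chi)$, it contains the tails of its members, and its members are pairwise comparable.

Fix $l\in\Sigma$. Theorem 7(i) gives $|L_{s+t}-L_s-L_t|\le M$. By subadditivity there is $\rho$ with $|L_t-\rho t|\le M$ for all $t$. A second use of Theorem 7(i) gives the bound $2M$ on all of $S_\infty(\chi)$, so $\rho$ does not depend on $l$.

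Put $\Delta_t=L_t-\rho t$. Fix $q\ge1$ and let $Y_t=L_{t+q}-L_t$. Comparability of the tails at $s$ and $s+q$ says that $Y_t-Y_s$ does not take both signs for $t\ge s$. Since $Y$ moves by at most one at each date, it eventually takes at most two consecutive values. The partial sums of $Y_t-q\rho=\Delta_{t+q}-\Delta_t$ are bounded. Hence:

$$|\Delta_{t+q}-\Delta_t|<1\qquad\text{for all large }t. \tag{10}$$

When $q\rho$ is an integer, this uses the fact that integers of one sign with bounded partial sums eventually vanish.

By (10), every limit of tails of $l$ at dates tending to infinity is mechanical. By (M1) and (M2), $\Sigma$ then contains all mechanical schedules of slope $\rho$. If $\rho=p/q$, then (10) also shows that $l$ is eventually periodic, so one of its tails is such a limit.

Let $\rho$ be irrational. The sequence $\Delta$ is bounded and dense modulo one, so some $\Delta_s$ lies strictly between $\liminf\Delta$ and $\limsup\Delta$. Passing to the tail at $s$, we may assume that $\inf\Delta<0<\sup\Delta$. If $\sup\Delta-\inf\Delta>1$, choose $\xi\in(0,1)$ with $\inf\Delta+1<\xi<\sup\Delta$. Then $L_t-\lfloor\rho t+\xi\rfloor$ takes both signs, which contradicts comparability in $\Sigma$. Hence $|\Delta_t-\Delta_s|\le1$ for all $s,t$, and irrationality excludes equality. ■

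### 4.3 The employment rate

Let $E$ be the set of $\chi>0$ at which the employment rate $\rho$ is not locally constant.

**Theorem 11** *The function $\rho$ is continuous and nonincreasing. It equals $1$ for small $\chi$ and $0$ for large $\chi$. It takes each irrational value in $[0,1]$ exactly once, and each rational value on a nondegenerate interval. The set $E$ is a Cantor set of box dimension zero.*

**Proof.** Monotonicity follows from Theorem 7(i). Continuity follows from the closed graph of $S_\infty$ and the uniform bound in Theorem 10. Changing $l_t$ from $0$ to $1$ raises $J_\infty$ by an amount between $\beta^t/C$ and $C\beta^t$, which gives the extreme values.

Fix $n>\tau$. The fractions with denominator at most $n$ cut $[0,1]$ into at most $n^2$ open intervals. Let $F$ be one of them. For $\rho\in F$, consider the two mechanical schedules:

$$L_t=\lceil\rho(t-n)\rceil-\lceil-\rho n\rceil,\qquad L'_t=\lfloor\rho(t-n)\rfloor-\lfloor-\rho n\rfloor .$$

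Their first $n$ entries do not depend on $\rho\in F$. They agree before date $n-1$, and $l_{n-1}=0$, $l'_{n-1}=1$. Given $\chi<\chi'$ in $\rho^{-1}(F)$, use the first schedule at $\chi$ and the second at $\chi'$. Theorems 10 and 7(iii) give $\chi'-\chi\le C\mu^n$.

Letting $n\to\infty$ shows that each irrational value is taken only once. Also, $E$ is contained in the union of the closures of the sets $\rho^{-1}(F)$. It is thus covered by $n^2$ intervals of length $C\mu^n$, so its box dimension is zero. It is compact and nonempty, and it has no isolated point because $\rho$ is continuous.

Finally, suppose that a reduced fraction $p/q\in(0,1)$ is taken at a single $\chi$. Put $n=\tau_1+q+1$. Let $X_t^+$ and $X_t^-$ be the limits of $\lfloor\rho'(t-n)\rfloor$ as $\rho'\downarrow p/q$ and $\rho'\uparrow p/q$. By Theorem 10 and the closed graph property, the increments of both sequences are schedules in $S_\infty(\chi)$. But $X_t^+-X_t^-$ equals $0$ at $t=\tau_1$, $-1$ at $t=n-q$, and $1$ at $t=n+q$. The two tails at $\tau_1$ are not comparable, contrary to Lemma 9. ■

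With employment lotteries as in Rogerson [16], an interior steady state employment rate solves $wu'(c^*+w\rho)=\chi$ and has a strictly negative derivative in $\chi$. Without lotteries, under our hypotheses, that derivative is zero almost everywhere.

### 4.4 Finitely or infinitely many kinks

**Theorem 12** *(i) If $\chi\notin E$, then $S_\infty(\chi)$ is a finite set of eventually periodic schedules, and $\sup_N|S_N(\chi)|<\infty$. Under Hypothesis I, the number of kinks of $V_N$ is bounded uniformly over $N\le\infty$.*

*(ii) If $\chi\in E$, then $S_\infty(\chi)$ is infinite and $|S_N(\chi)|\to\infty$. Under Hypothesis I, $V_\infty$ has infinitely many kinks, and the number of kinks of $V_N$ tends to infinity.*

**Proof.** (i). Choose $\varepsilon\in(0,\chi)$ such that $\rho$ is constant, hence rational, on $[\chi-\varepsilon,\chi+\varepsilon]$. Let $\mathcal P$ be the finite set of mechanical schedules of that slope. It is contained in both $S_\infty(\chi-\varepsilon)$ and $S_\infty(\chi+\varepsilon)$.

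Choose $n>\tau$ with $C\mu^n<\varepsilon$, where $C$ is the constant of Theorem 7(iii). If $l\in S_\infty(\chi)$ agrees with some $P\in\mathcal P$ before date $n$, then $l=P$. Indeed, a first disagreement would contradict Theorem 7(iii) at $\chi+\varepsilon$ or at $\chi-\varepsilon$.

Every $l\in S_\infty(\chi)$ has a tail in $\mathcal P$ at some date $t>\tau$. It is therefore the only element of $S_\infty(\chi)$ with its first $t+n$ entries. So $S_\infty(\chi)$ is discrete and compact, hence finite. Fix a date $t_0>\tau$ at which all its tails lie in $\mathcal P$.

Limits of elements of $S_N(\chi)$ belong to $S_\infty(\chi)$, so compactness gives two facts. First, there is $n_1>n$ such that an element of $S_N(\chi)$, $N\ge n_1$, that agrees with some $P\in\mathcal P$ before date $n$ also agrees with it at date $n$. Second, for large $N$, each $l\in S_N(\chi)$ agrees before date $t_0+n$ with some $l^\infty\in S_\infty(\chi)$.

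For $t_0\le t\le N-n_1$, the tail of $l$ at $t$ belongs to $S_{N-t}(\chi)$ by Lemma 6(i). The first fact and induction on $t$ show that $l$ and $l^\infty$ can differ only in the last $n_1$ entries of $l$. Thus $|S_N(\chi)|\le2^{n_1}|S_\infty(\chi)|$ for large $N$. Theorem 8(ii) gives the assertion on kinks.

(ii). The point $\chi$ is a limit of parameters with irrational employment rates. At each of them, by (M2), the optimal schedules have at least $n+1$ different prefixes of length $n$. By the closed graph property the same holds at $\chi$, for every $n$. So $S_\infty(\chi)$ is infinite.

Let $l$ be optimal at $k\in K$ and put $t=\tau+1$. The tail of $l$ at $t$ is the only schedule optimal at $k_t$. Any other would give a second optimal schedule at $k$ with the same first $\tau$ entries and the same $c_0$, contrary to Theorem 7(ii).

There are infinitely many such tails. For any $r$ we can therefore find $r$ points of $K$ whose optimal schedules are unique and distinct. For all large $N$, the sets of optimal $N$-period schedules at these points are pairwise disjoint. The remaining assertions follow, using Theorem 8(ii) for the kinks. ■

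### 4.5 Sharpness

By Theorem 11, the employment rate takes badly approximable values such as $(\sqrt5-1)/2$. At these values the linear order in Theorem 8 is attained.

**Proposition 13** *Under Hypothesis I, if $\rho(\chi)$ is badly approximable, there is $\alpha>0$ such that $V_N$ has at least $\alpha N$ kinks for all large finite $N$.*

**Proof.** The mechanical schedules with $L_t^+=\lfloor\rho(t-1)\rfloor+1$ and $L^-_t=\lceil\rho(t-1)\rceil$ begin with $1,0$ and $0,1$, respectively. They have a common tail $v^t$ at each date $t\ge2$. By Theorems 10 and 7(ii), they are optimal at stocks $k^+\le k^-$ in $K$. Thus $x^+_0\ge x^-_0$ and $x_1^+=x_1^-+1$, and all other coordinates agree.

For $s\in\{0,1\}$ and $2\le t<N$, (7) and Lemmas 5 and 6 give, after decreasing $\gamma$:

$$\frac{\partial k_t}{\partial x_s}=-\frac{w\,b_t(1-\lambda_s)G_{st}}{R_tp_t}\le-\gamma^t .$$

Integrating and passing to the infinite horizon, we get $k_t^--k_t^+\ge\gamma^t$. The schedule $v^t$ is optimal at both of these stocks.

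Let $h_t$ be their midpoint, and let $l$ be an optimal $N$-period schedule at $h_t$. Apply (9) with $j=0$ twice: to the truncation of $v^t$ at $k_t^+$ and $l$ at $h_t$, and then to $l$ at $h_t$ and the truncation of $v^t$ at $k_t^-$. In both cases $g_0\ge\gamma^t/C$ and $\eta=O(\beta^N)$, uniformly in $t$. If the cumulative labor of $l$ and $v^t$ differ at index $s$, one of the two inequalities gives $\gamma^{s+t}=O(\beta^N)$. Hence there is $\alpha_1\in(0,1)$ such that, for large $N$, $l$ and $v^t$ share their first $s$ entries whenever $s+t\le\alpha_1N$.

By (M3), $v^2,\dots,v^{n+1}$ have distinct prefixes of length $An$. Take the largest $n$ with $(A+1)n+1\le\alpha_1N$. No two of the points $h_2,\dots,h_{n+1}$ have an optimal $N$-period schedule in common, so Theorem 8(ii) gives at least $n-1$ kinks. ■

Without diminishing returns the count can be exponential. The mechanism is the one behind Kamihigashi [9]: only the present value of labor matters.

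**Proposition 14** *Let $u(c)=\log c$, $f(k)=k/\beta$ and $\chi=1/2$, with $\beta$ rational. For every finite $N$, all $2^N$ schedules are optimal somewhere in $K=[\beta w,\ 2\beta w/(1-\beta)]$, and $V_N$ has at least $2^N-1$ kinks there.*

**Proof.** Put $\Lambda=\sum_{t<N}\beta^t$ and $Z(l)=\sum_{t<N}\beta^tl_t$. For $k\ge\beta w\Lambda$, the constant consumption $c=(k/\beta+wZ)/\Lambda$ is at least $w$. It is feasible, since $k_t=\beta\sum_{t\le s<N}\beta^{s-t}(c-wl_s)\ge0$, and so it is the conditional plan. The value of $l$ is therefore:

$$\Lambda\log\frac{k/\beta+wZ(l)}{\Lambda}-\frac{Z(l)}2 .$$

This is strictly concave in $Z$, with its peak at $Z=2\Lambda-k/(\beta w)$.

The numbers $Z(l)$ are distinct, because a nonzero polynomial with coefficients in $\{-1,0,1\}$ has no rational root in $(0,1)$. Each $l$ is thus uniquely optimal at $k=\beta w(2\Lambda-Z(l))$, which lies in $[\beta w\Lambda,2\beta w\Lambda]\subset K$. Distinct branches have distinct slopes throughout that range, so a kink lies between any two of these points. ■

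**Remark 15** *Under Hypothesis II we have counted branches but not kinks. Two branches with different first or last $\tau$ entries need not be comparable, and our argument does not limit how often they cross. We make no claim for strictly concave technologies that satisfy neither hypothesis, or for the nonseparable and multisector versions of the problem in [15].*

## 5 Appendix: Mechanical Words

We refer to Lothaire [13], Chapter 2. The lower mechanical word of slope $\rho$ and intercept $\xi$ has $L_t=\lfloor\rho t+\xi\rfloor-\lfloor\xi\rfloor$. The upper word is defined with ceilings in place of floors.

These are exactly the mechanical schedules of Section 4.2. Indeed, suppose that the numbers $\Delta_t=L_t-\rho t$ differ pairwise by less than one. With $\xi=\sup\Delta$, they all lie in $(\xi-1,\xi]$ or all lie in $[\xi-1,\xi)$, which gives one of the two forms. The converse is immediate.

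**(M1)** For rational $\rho$ there are finitely many mechanical words of slope $\rho$. They are periodic, and each is a tail of any other.

**(M2)** For irrational $\rho$, each mechanical word of slope $\rho$ is a limit of tails of any other. Together they have exactly $n+1$ prefixes of length $n$.

**(M3)** Suppose that $\rho$ is badly approximable, that is, for some $\theta>0$ the distance from $s\rho$ to the integers is at least $\theta/s$ for all $s\ge1$. Then there is an integer $A$ such that, for every $n$, the lower words with intercepts $\rho,2\rho,\dots,n\rho$ have distinct prefixes of length $An$.

The first two facts are standard. For the third, the intercepts are at least $\theta/n$ apart modulo one. Successive denominators of the convergents of $\rho$ have bounded ratios, so for a suitable $A$ one of them satisfies $3n/\theta<q\le An$. Modulo one, the points $-s\rho$, $1\le s\le q$, lie within $1/q$ of distinct multiples of $1/q$. They therefore meet every open arc of length $\theta/n$. Finally, lower words with intercepts $0\le\xi<\xi'<1$ have different values of $L_s$ whenever the fractional part of $-s\rho$ lies in $(\xi,\xi']$.
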